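# A short proof of sparse recovery using sparse matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a vector $x$ from its sketch $Ax$ by $\ell_1$ minimization, where $A$ is the adjacency matrix of a $(2k,\epsilon)$-unbalanced expander. Berinde and Indyk proved that, for $\epsilon<1/6$, the $\ell_1$ error is at most $2(1-2\epsilon)/(1-6\epsilon)$ times that of the best $k$-sparse approximation of $x$.

In this paper we give a short proof of their theorem, directly from the definition of an expander. We enlarge the set of large coordinates greedily, and then sum one triangle inequality over the rows that meet it. The proof needs no restricted isometry theorem, block decomposition or matching. It works for all $\epsilon<1/4$, gives the smaller factor $2/(1-4\epsilon)$, and covers noisy measurements as well.

## 1 Introduction

A *sketch* of a signal $x\in\mathbb R^n$ is a vector $Ax$, where $A$ is an $m\times n$ matrix and $m$ is much smaller than $n$. In data stream computing and compressed sensing, one wants to reconstruct $x$ from its sketch, with an error comparable to the distance from $x$ to the nearest *$k$-sparse* vector (one with at most $k$ non-zero entries). The standard decoder solves the linear program

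$$(P_1)\qquad \min \|x^\#\|_1\ \text{ subject to }\ Ax^\#=Ax .$$

Berinde and Indyk [BI08, Theorem 1] (see also [BGIKS08]) showed that this decoder succeeds with matrices that are binary and sparse. Let $A$ be the adjacency matrix of a $(2k,\epsilon)$-unbalanced expander, and let $\alpha(\epsilon)=2\epsilon/(1-2\epsilon)$. Their theorem gives

$$\|x^\#-x\|_1\le C\min_{k\text{-sparse }x^*}\|x-x^*\|_1,\qquad C=\frac{2}{1-2\alpha(\epsilon)} .$$

Here it is understood that $\alpha(\epsilon)<1/2$, that is, $\epsilon<1/6$. For fixed $\epsilon>0$ and $k\le n/4$, such matrices exist with $O(k\log(n/k))$ rows and $O(\log(n/k))$ ones per column [BGIKS08, Proposition 6].

The main task in the proof is to show that a vector $y$ in the kernel of $A$ has little of its mass on any set $S$ of $k$ coordinates. For this one looks at the rows that meet $S$. The obstacle is that a few columns outside $S$ may have most of their ones in these rows. We know of two ways around it, summarized in Figure 1.

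The first uses *blocks*. In [BI08, BGIKS08], the contribution of $S$ is bounded from below by a separate theorem, the RIP-1 property. The other coordinates are sorted and cut into blocks of size $k$. The edges from each block to the neighbors of $S$ are counted, and each entry is charged to the average of the preceding block. The textbook proof [FR13, Chapter 13] replaces RIP-1 by a lemma on colliding edges and keeps the blocks. The block argument also appears in recent work, e.g., [DHZ+26, Appendix A.3].

The second uses *matchings*, and comes from LP decoding of expander codes. Feldman et al. [FMSSW07] add the offending columns to $S$ in one round, assign private rows to the columns of the enlarged set, and turn this assignment into a dual witness. Viderman [Vid12] simplified their argument using Hall's theorem. Dimakis, Smarandache and Vontobel [DSV12] showed how to transfer such decoding guarantees to $(P_1)$.

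| Paper | Ingredients | Range | Factor $C$ |
|---|---|---|---|
| [BI08, BGIKS08] | RIP-1 theorem, sorted blocks, edge count between blocks | $\epsilon<1/6$ | $\frac{2(1-2\epsilon)}{1-6\epsilon}$ |
| [FR13] | collision lemma, sorted blocks, edge count between blocks | $\epsilon<1/6$ | $\frac{2(1-2\epsilon)}{1-6\epsilon}$ |
| [FMSSW07, Vid12] with [DSV12] | enlarged set, matching, dual witness, transfer to $(P_1)$ | see below | stated for error correction |
| This paper | enlarged set, one sum over its rows | $\epsilon<1/4$ | $\frac{2}{1-4\epsilon}$ |

Figure 1: Proofs of LP recovery for $(2k,\epsilon)$-unbalanced expanders.

Our contribution is a proof that needs neither blocks nor matchings. We keep adding offending columns to $S$ until none is left, and we use *all* the rows that meet the resulting set $X$. Every column outside $X$ has only a $2\epsilon$ fraction of its ones, at most, in these rows. Its contribution can therefore be bounded on its own, with no comparison to other coordinates. The contribution of $X$ is bounded by a one-line integral. The argument yields the theorem of [BI08] and its noisy version, with better constants (Theorems 1 and 2 in Section 2.3).

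The individual ingredients have precedents. The greedy enlargement is essentially the *Find* procedure in Viderman's decoder for expander codes [Vid13], and similar closure operations are used in proof complexity [AR01]. Inequality (2) below is equivalent to Lemma 9 of [BGIKS08]; we derive it by the standard integration over level sets. The row inequality (3) underlies both RIP-1 and the transfer in [DSV12]. The passage from kernel vectors to recovery is the usual one [KT07, BI08]. Finally, up to rounding and an integrality condition on $\epsilon d$ (where $d$ is the left degree), the range $\epsilon<1/4$ for exactly $k$-sparse signals already follows from [Vid12] and [DSV12]. What we have not found in earlier work is the use of the completed enlargement in the analysis of $(P_1)$, which is the source of the simplification. None of these results is assumed in Section 2.

### 1.1 Notation

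For $S\subseteq\{1,\dots,n\}$, we write $S^c$ for its complement. The vector $x_S\in\mathbb R^n$ agrees with $x$ on $S$ and is zero elsewhere. Throughout, $1\le k\le n$ is an integer and $\epsilon\ge0$.

## 2 Theory

### 2.1 Definitions

Let $G$ be a simple bipartite graph with left vertices $1,\dots,n$ and right vertices $1,\dots,m$, in which every left vertex has degree $d\ge1$. We write $i\sim j$ if the left vertex $i$ is adjacent to the right vertex $j$, and $N(X)$ for the set of neighbors of a set $X$ of left vertices.

**Definition 1.** The graph $G$ is an *$(l,\epsilon)$-unbalanced expander* if $|N(X)|\ge(1-\epsilon)d|X|$ for every set $X$ of at most $l$ left vertices.

From now on, $G$ is a $(2k,\epsilon)$-unbalanced expander and $A$ is its $m\times n$ adjacency matrix, so that $(Ay)_j=\sum_{i\sim j}y_i$.

### 2.2 L1 Uncertainty Principle

**Lemma 1.** *For every $y\in\mathbb R^n$ and every set $S$ of $k$ coordinates,*

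$$\|y_S\|_1\le 2\epsilon\|y\|_1+\|Ay\|_1/d .$$

*Proof.* Start with $X=S$. As long as some $i\notin X$ has more than $2\epsilon d$ neighbors in $N(X)$, add one such $i$ to $X$. Each addition increases $|N(X)|$ by less than $(1-2\epsilon)d$. After $k$ additions we would have $|X|=2k$ and

$$|N(X)|<dk+(1-2\epsilon)dk=(1-\epsilon)d|X| ,$$

contradicting expansion. So the process stops at a set $X\supseteq S$ with $|X|<2k$, and

$$\text{every } i\notin X \text{ has at most } 2\epsilon d \text{ neighbors in } N(X). \tag{1}$$

For $j\in N(X)$, let $M_j=\max\{|y_i| : i\in X,\ i\sim j\}$. For $t\ge0$, let $X_t=\{i\in X:|y_i|>t\}$. Then $M_j>t$ exactly when $j\in N(X_t)$, so expansion gives

$$\sum_{j\in N(X)}M_j=\int_0^\infty|N(X_t)|\,\mathrm dt\ \ge\ (1-\epsilon)d\int_0^\infty|X_t|\,\mathrm dt=(1-\epsilon)d\|y_X\|_1 . \tag{2}$$

One of the terms of $(Ay)_j$ has magnitude $M_j$, so the triangle inequality gives

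$$|(Ay)_j|\ \ge\ 2M_j-\sum_{i\sim j}|y_i| . \tag{3}$$

Sum (3) over $j\in N(X)$. Each $|y_i|$ is subtracted $d$ times if $i\in X$, and by (1) at most $2\epsilon d$ times otherwise. Using (2), we get

$$\begin{aligned}
\|Ay\|_1&\ge 2(1-\epsilon)d\|y_X\|_1-d\|y_X\|_1-2\epsilon d\|y_{X^c}\|_1\\
&=d\|y_X\|_1-2\epsilon d\|y\|_1 .
\end{aligned}$$

Since $S\subseteq X$, the lemma follows. □

### 2.3 LP recovery

To apply the next theorem to $(P_1)$, take $u=x$ and $v=x^\#$, and let $S$ index the $k$ entries of $x$ of largest magnitude. Then $\|u_{S^c}\|_1$ is the error of the best $k$-sparse approximation of $x$.

**Theorem 1.** *Let $\epsilon<1/4$. Suppose that $u,v\in\mathbb R^n$ satisfy $Av=Au$ and $\|v\|_1\le\|u\|_1$. Then, for every set $S$ of $k$ coordinates,*

$$\|v-u\|_1\le\frac{2}{1-4\epsilon}\,\|u_{S^c}\|_1 .$$

*Proof.* Let $y=v-u$. From $\|v\|_1\le\|u\|_1$ we get

$$\|v_{S^c}\|_1\le\|u_S\|_1-\|v_S\|_1+\|u_{S^c}\|_1\le\|y_S\|_1+\|u_{S^c}\|_1 .$$

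Therefore

$$\|y\|_1\ \le\ \|y_S\|_1+\|v_{S^c}\|_1+\|u_{S^c}\|_1\ \le\ 2\|y_S\|_1+2\|u_{S^c}\|_1 . \tag{4}$$

Since $Ay=0$, Lemma 1 gives $2\|y_S\|_1\le4\epsilon\|y\|_1$. Substituting this in (4) and rearranging proves the theorem. □

The same inequalities handle measurement noise.

**Theorem 2.** *Let $\epsilon<1/4$. Suppose that $u,v\in\mathbb R^n$ satisfy $\|Av-Au\|_1=\beta$ and $\|v\|_1\le\|u\|_1$. Then, for every set $S$ of $k$ coordinates, both $\|v-u\|_1$ and $\|v-u_S\|_1$ are at most*

$$\frac{2}{1-4\epsilon}\,\|u_{S^c}\|_1+\frac{2\beta}{d(1-4\epsilon)} .$$

*Proof.* Let $y=v-u$. The derivation of (4) used only $\|v\|_1\le\|u\|_1$, so (4) still holds. Its middle expression equals $D=\|v-u_S\|_1+\|u_{S^c}\|_1$, which is at least as large as both norms in the statement. By (4), Lemma 1 and $\|y\|_1\le D$,

$$D\le 4\epsilon D+2\beta/d+2\|u_{S^c}\|_1 .$$

Solving for $D$ gives the bound. □

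These statements contain Theorems 1 and 2 of [BI08], whose bounds are the ones above with $1-4\epsilon$ replaced by $1-2\alpha(\epsilon)$ in the approximation term, and by $(1-2\epsilon)(1-2\alpha(\epsilon))$ in the noise term. Indeed, for $\epsilon<1/6$ we have $\alpha(\epsilon)\ge2\epsilon$, and hence

$$1-4\epsilon\ \ge\ 1-2\alpha(\epsilon)\ \ge\ (1-2\epsilon)(1-2\alpha(\epsilon))\ >\ 0 .$$
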